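\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{known}{Free energy formula}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rv}{\mathrm{v}}
\newcommand{\rh}{\mathrm{h}}
\newcommand{\bc}{\beta_{\mathrm{c}}}
\newcommand{\bmax}{\beta_{\mathrm{max}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lb}{\bar{\ell}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Layer-Correlation Maximum of Random Restricted Boltzmann Machines at Small Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yasuda, Maeno, and Takahashi proposed to initialize a restricted Boltzmann machine (RBM) with the Gaussian weight variance that maximizes the layer correlation (LC) between its two layers.
For $\{-1,1\}$-valued units, they concluded from a replica-symmetric calculation and numerics that this variance is the spin-glass transition point.
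Replica symmetry cannot be assumed beyond that point.
In this study, we prove their conclusion for the exact model and over the whole range of variances.
We take the large-size limit and average the LC over a window of biases of small order $\eps$.
The scaled standard deviation $\beta$ that maximizes the magnitude of the LC is then within $O(\eps^{3/2})$ of the critical value $\bc$.
The peak has height of order $\eps$ and an explicit profile.
For every $\beta\geq\bc$, the magnitude is at most $\bc/\beta$ times the peak height, up to $O(\eps^{4/3})$.
We also prove that, with centered Gaussian biases, the round-trip variance gain underlying Xavier initialization is below one at every weight variance.
For $\{0,1\}$-valued hidden units with bias $c$, we obtain the maximizer $\beta^2\sim2(1+\alpha)|c|$ of the bias-averaged LC when $c\to-\infty$ and then the visible bias tends to zero, where $\alpha$ is the ratio of the layer sizes.
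\end{abstract}

\section{Introduction}
\label{sec:intro}

A restricted Boltzmann machine (RBM) is a Gibbs distribution on a visible and a hidden layer of units, with interactions only between the layers~\cite{Smolensky,Hinton2002}.
Its training usually starts from independent Gaussian weights.
The machine at that moment is a bipartite Sherrington--Kirkpatrick (SK) model~\cite{Barra,Hartnett}, and the standard deviation of the weights acts as its inverse temperature $\beta$.

For feed-forward networks, this standard deviation is chosen from the architecture alone by the Xavier~\cite{Glorot} or He~\cite{He} rule.
Yasuda, Maeno, and Takahashi~\cite{YMT} proposed a corresponding rule for RBMs: maximize the magnitude of the layer correlation (LC), which is the summed covariance between visible and hidden units.
They evaluated the LC under the replica-symmetric (RS) assumption.
For $\{-1,1\}$-valued units with a very small bias, they observed numerically that the maximizer $\bmax$ coincides with the spin-glass transition point $\bc$.
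They asked for an expression of $\bmax$ in the other cases and for the relation between their rule and Xavier initialization.

The identity $\bmax=\bc$ is a comparison with every other value of $\beta$, including the entire spin-glass phase, where replica symmetry breaking (RSB) must be taken into account~\cite{Hartnett}.
The usual Parisi formula does not apply to the bipartite model~\cite{Mourrat2021}.
Its free energy was identified only recently, by Chen, Issa, and Mourrat for centered units~\cite{CIM26} and by Boursier and Mourrat with external fields~\cite{BM}.
These works give the value of the free energy as an infinite-dimensional variational problem.
The LC is a second derivative of that value, and locating its maximum requires an estimate with the correct constant.
For the one-layer SK model, Lopatto determined the zero-field RSB structure~\cite{Lopatto}, and small-field expansions were studied by Parisi and Rizzo~\cite{PR} and, rigorously, by Pei~\cite{Pei}.
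We know of no earlier rigorous result that locates the maximum of the LC.

This study proves that $\bmax\to\bc$ for $\{-1,1\}$-valued units when the large-size limit is taken first and the bias then tends to zero.
Throughout, the LC is averaged over a window of biases, whose relative width is fixed but can be arbitrarily small.
The proof does not need the RSB structure.
Its main step is an upper bound on the response to the biases that holds for every possible pattern of RSB and becomes an equality at the transition.
The bound comes from changing the time parameter of the optimal magnetization martingales.
Martingales were introduced as trial objects for the Parisi formula by Mourrat~\cite{Uninvert}, building on the control representation of Auffinger and Chen~\cite{ACunique}; see also references~\cite{CIM25,BM}.
What we add is the family of time changes and the sharp second-order bound that it gives.

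Section~\ref{sec:RBM} defines the model and states the results for $\{-1,1\}$-valued units, including the relation to Xavier initialization.
They are proved in section~\ref{sec:analysis}.
Section~\ref{sec:sparse} determines $\bmax$ to leading order for $\{0,1\}$-valued hidden units with a large negative bias.
Section~\ref{sec:summary} gives a summary and the remaining questions.

\section{Restricted Boltzmann Machine}
\label{sec:RBM}

Let $\mathcal{I}:=\{-1,1\}$ and $\mathcal{B}:=\{0,1\}$.
The visible layer is $\bm v\in\mathcal{I}^n$ and the hidden layer is $\bm h\in\mathcal{X}_{\rh}^m$, where $\mathcal{X}_{\rh}$ is $\mathcal{I}$ or $\mathcal{B}$.
The initial RBM is
\begin{align*}
P(\bm v,\bm h):=\frac1Z\exp\Big(b\sum_iv_i+c\sum_jh_j+\sum_{i,j}w_{i,j}v_ih_j\Big).
\end{align*}
The weights are independent centered Gaussians with standard deviation $\sigma:=\beta/\sqrt N$, where $N:=n+m$.
We let $N\to\infty$ with $m/n\to\alpha\in(0,\infty)$.
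Write $\langle\cdot\rangle$ for the expectation under $P$ and $\E$ for that over the random parameters.
The free energy and the LC are
\begin{align*}
f_N(\beta,b,c):=-\frac1N\E\ln Z,\qquad
\chi_N:=\frac1N\sum_{i,j}\E\big[\langle v_ih_j\rangle-\langle v_i\rangle\langle h_j\rangle\big]=-\frac{\partial^2f_N}{\partial b\,\partial c}.
\end{align*}

\begin{lemma}
\label{lem:gauge}
For both choices of $\mathcal{X}_{\rh}$, $\chi_N=0$ when $b=0$.
Replacing the visible biases by independent $\mathcal{N}(0,b^2)$ variables changes $f_N$ by at most $b^4/3$.
When $\mathcal{X}_{\rh}=\mathcal{I}$, the same statements hold for the hidden biases, and the two replacements can be made in succession.
\end{lemma}
\begin{proof}
Reversing the signs of $v_i$, its bias, and its weights preserves $Z$ and the law of the weights.
Hence $\E\ln Z$ is even in each visible bias, which gives the first claim.
It also allows us to multiply the biases by independent random signs.
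As a function of one visible bias $x$, $\ln Z$ has the form $\ln\cosh(x+\zeta)+\text{const}$, whose fourth derivative is bounded by $2$.
The variables $\pm b$ and $\mathcal{N}(0,b^2)$ share their first three moments.
By Taylor's formula, each replacement changes $\E\ln Z$ by at most $2(1+3)b^4/4!$.
\end{proof}

Reference~\cite{YMT} used a small positive bias for $\mathcal{X}_{\rh}=\mathcal{I}$.
Lemma~\ref{lem:gauge} shows that a nonzero visible bias is needed for $\mathcal{X}_{\rh}=\mathcal{B}$ as well.

The average of $\chi_N$ over a rectangle of values of $(b,c)$ is a linear combination of the free energies at the four corners.
These are locally Lipschitz in $\beta$, uniformly in $N$.
The average therefore converges along subsequences, locally uniformly in $\beta$.
We call any such limit the \emph{averaged LC}; our statements hold for every choice of subsequence.

Let $\mathcal{X}_{\rh}=\mathcal{I}$ until the end of section~\ref{sec:analysis}.
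Fix a closed rectangle $Q\subset(0,\infty)^2$ of area $|Q|>0$, such as a small square around $(1,1)$.
Let $\bar\chi(\beta,\eps)$ be the LC averaged over $(b,c)\in\eps Q$.
Define
\begin{align*}
\bc^2:=\sqrt\alpha+\frac1{\sqrt\alpha},\qquad
\tau:=\frac{\beta^4}{\bc^4}-1,\qquad
\Omega:=8\Big\{\Big(1+\frac1{\sqrt\alpha}\Big)b^2+\big(1+\sqrt\alpha\big)c^2\Big\},
\end{align*}
and the peak profile
\begin{align*}
K(x):=\frac1{|Q|}\int_Q\frac{2bc}{\bc^2\sqrt{x^2+\Omega}}\,db\,dc .
\end{align*}

\begin{theorem}
\label{thm:main}
Let $\mathcal{X}_{\rh}=\mathcal{I}$.
There are positive constants $C$, $k_1$, $\tau_0$, and $\eps_0$, depending only on $\alpha$ and $Q$, such that the following hold for $0<\eps\leq\eps_0$.
\begin{enumerate}
\item[(a)] If $\tau\leq k_1\eps^{2/3}$, then $|\bar\chi(\beta,\eps)+\eps K(\tau/\eps)|\leq C\eps^2$.
\item[(b)] If $k_1\eps^{2/3}\leq\tau\leq\tau_0$, then $|\bar\chi(\beta,\eps)|\leq C\eps^{4/3}$.
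\item[(c)] For every $\beta\geq\bc$,
\begin{align*}
|\bar\chi(\beta,\eps)|\leq\frac{\bc}{\beta}\,\eps K(0)+C\eps^{4/3}.
\end{align*}
\end{enumerate}
The function $|\bar\chi(\cdot,\eps)|$ attains its maximum on $[0,\infty)$, and every maximizer satisfies
\begin{align*}
|\bmax-\bc|\leq C\eps^{3/2}.
\end{align*}
\end{theorem}

The value $\beta=\bc$ corresponds to $\sigma^2=1/\sqrt{nm}$, whereas Xavier initialization uses $\sigma^2=2/(n+m)$.
The next theorem relates the two.
In the argument of reference~\cite{Glorot}, a layer with $n$ inputs and activation slope $V$ multiplies the variance of a signal by $n\sigma^2V^2$.
In an RBM, the slope of the mean of a unit with respect to its own bias is its variance.

\begin{theorem}
\label{thm:gain}
Let $\mathcal{X}_{\rh}=\mathcal{I}$, and let the visible and hidden biases be independent centered Gaussians with variances $s_{\rv}>0$ and $s_{\rh}>0$.
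For every $\beta\geq0$, the limits
\begin{align*}
V_{\rv}:=\lim_{N\to\infty}\frac1n\sum_i\E\big[1-\langle v_i\rangle^2\big],\qquad
V_{\rh}:=\lim_{N\to\infty}\frac1m\sum_j\E\big[1-\langle h_j\rangle^2\big]
\end{align*}
exist, and the round-trip gain satisfies
\begin{align*}
\lim_{N\to\infty}\big(n\sigma^2V_{\rh}^2\big)\big(m\sigma^2V_{\rv}^2\big)=\frac{\beta^4}{\bc^4}V_{\rv}^2V_{\rh}^2<1 .
\end{align*}
For $\beta\leq\bc$, this gain tends to $\beta^4/\bc^4$ as $s_{\rv},s_{\rh}\to0$.
\end{theorem}

Thus $\bc$ is the smallest scale at which a round trip conserves variance in the limit of zero bias.
Larger weights cannot raise the gain further, because the units saturate.

\section{Statistical Mechanical Analysis}
\label{sec:analysis}

By Lemma~\ref{lem:gauge}, we can work with Gaussian biases of variances $s=(s_{\rv},s_{\rh})=(b^2,c^2)$.
Let $f_N^{\mathrm G}(s)$ be the corresponding free energy.
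The index $\ell$ runs over $\{\rv,\rh\}$, and $\lb$ denotes the other layer.
Put
\begin{align*}
\lambda_{\rv}:=\frac1{1+\alpha},\quad\lambda_{\rh}:=\frac\alpha{1+\alpha},\quad
\kappa:=\beta^2\lambda_{\rv}\lambda_{\rh},\quad a_\ell:=\frac\kappa{\lambda_\ell},\quad
\Theta:=a_{\rv}a_{\rh}=1+\tau .
\end{align*}
Note that $\sqrt{\lambda_{\rv}\lambda_{\rh}}=\bc^{-2}$.
We study
\begin{align}
F(s):=2\lim_{N\to\infty}f_N^{\mathrm G}(s)+2\ln2+\kappa+\sum_\ell\lambda_\ell s_\ell ,
\label{eq:F}
\end{align}
and write $F_{\ell\ell'}:=\partial^2F/\partial s_\ell\partial s_{\ell'}$.

\subsection{Free energy evaluation based on the variational formula}

Let $\mu$ be a compactly supported probability measure on $[0,\infty)$, and write $\mu(y):=\mu([0,y])$.
Let $\Phi$ solve the Parisi equation
\begin{align*}
\partial_y\Phi+\tfrac12\big(\Phi_{xx}+\mu(y)\Phi_x^2\big)=0,
\end{align*}
with $\Phi(y,x)=\ln\cosh x-y/2$ for $y\geq\max\operatorname{supp}\mu$.
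For a Brownian motion $B$, let $dX_y=\mu(y)\Phi_x(y,X_y)\,dy+dB_y$ and $X_0=0$.
Define
\begin{align*}
\Psi(\mu):=-2\Phi(0,0),\quad
\Gamma(y):=\E\,\Phi_x(y,X_y)^2,\quad
\eta(y):=\E\,\Phi_{xx}(y,X_y),\quad V:=\eta(0).
\end{align*}
The following two lemmas concern a single unit.
They are proved in Appendices~\ref{app:unit} and~\ref{app:time}.

\begin{lemma}
\label{lem:unit}
There is an absolute constant $C$ such that the following hold for every $\mu$.
\begin{enumerate}
\item[(i)] $\Gamma$ is a $C^1$ bijection from $[0,\infty)$ to $[0,1)$, and $0<\Gamma'\leq\eta\leq1-\Gamma$. Moreover, $V=1-\int\Gamma\,d\mu$.
\item[(ii)] $V^2e^{-2y}\leq\Gamma'(y)\leq V^2(1+Cy^2)$ for $y\leq1$.
\item[(iii)] If $\mu([0,y))=0$, then $\eta=V$ and $\Gamma'\geq V^2$ on $[0,y]$.
\item[(iv)] If $\mu$ is supported in $[0,T]$, then $V\geq C^{-1}(1+T)^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:time}
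Let $\theta(y)=y+\varphi(y)$, where $\varphi$ is $\frac12$-Lipschitz and eventually constant, and $\varphi(0)=0$.
Put $G^\theta(y):=\int_0^y\Gamma\theta'$, with $\Gamma$ and $\eta$ those of $\mu$.
For every compactly supported probability measure $\nu$ on $[0,\infty)$, its image $\theta_\#\nu$ satisfies
\begin{align*}
\Psi(\theta_\#\nu)\leq\Psi(\mu)+\int\varphi\Gamma\,d\mu+\int G^\theta\,d(\nu-\mu)+\int_0^\infty\eta\big(\sqrt{\theta'}-1\big)^2dy .
\end{align*}
\end{lemma}

A \emph{path} is a bounded, nondecreasing, right-continuous function from $[0,1)$ to $[0,\infty)$.
For a path $q$, we write $\Psi(q)$ for the value of $\Psi$ at its law under Lebesgue measure.
For pairs of paths $q=(q_{\rv},q_{\rh})$ and $p=(p_{\rv},p_{\rh})$, define
\begin{align*}
J_s(q,p):=\sum_\ell\lambda_\ell\Big\{\Psi(q_\ell)+\int_0^1(s_\ell-q_\ell)p_\ell\Big\}+\kappa\int_0^1p_{\rv}p_{\rh}.
\end{align*}
We use the following result of Chen, Issa, and Mourrat~\cite[Theorem 1.1 and Propositions 2.2, 2.5, and 8.1]{CIM26}.
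Its critical-point part goes back to references~\cite{CM,Chen}.

\begin{known}
The function $\Psi$ is convex on paths, and its derivative at a path $q$ is $\Gamma\circ q$, where $\Gamma$ belongs to the law of $q$.
The limit in equation~\eqref{eq:F} exists, and
\begin{align}
F(s)=\sup_p\inf_qJ_s(q,p).
\label{eq:Hopf}
\end{align}
Moreover, $F(s)=J_s(q,p)$ for some pair satisfying
\begin{align}
p_\ell=\Gamma_\ell\circ q_\ell,\qquad q_\ell=s_\ell+a_\ell p_{\lb},
\label{eq:critical}
\end{align}
where $\Gamma_\ell$ belongs to the law $\mu_\ell$ of $q_\ell$.
\end{known}

In the notation of reference~\cite{CIM26}, $\xi(x_1,x_2)=x_1x_2$, $\Psi(q)=2\psi_\circ(q/2)$, and $F(s)=2\lim_N\overline F_N(\beta^2/2,s/2)$, where $s/2$ is a pair of constant paths.
Equation~\eqref{eq:Hopf} shows that $F$ is convex.
The convexity of $\Psi$ gives
\begin{align}
J_s(q,p)=\inf_{\tilde q}J_s(\tilde q,p)\quad\text{whenever }p_\ell=\Gamma_\ell\circ q_\ell\text{ for both }\ell.
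\label{eq:inf}
\end{align}

\subsection{Response bound based on time changes}

Fix $s\in(0,\infty)^2$ and a pair $(q,p)$ as in the free energy formula.
Let $\pi$ be the joint law of $(q_{\rv},q_{\rh})$, and let $\eta_\ell$ and $V_\ell$ belong to $\mu_\ell$.
These $V_\ell$ will turn out to be those of Theorem~\ref{thm:gain}.
With $Y_\ell:=\Gamma_\ell^{-1}$, define the $C^2$ potential
\begin{align*}
U(r):=\kappa r_{\rv}r_{\rh}+\sum_\ell\lambda_\ell\int_0^{r_\ell}\big(s_\ell-Y_\ell(x)\big)dx,\qquad r\in[0,1)^2 .
\end{align*}
Write $\Gamma(y):=(\Gamma_{\rv}(y_{\rv}),\Gamma_{\rh}(y_{\rh}))$, and let $\mathcal S$ be the set of $y$ such that $\Gamma(y)$ maximizes $U$.
The next lemma is a two-layer analog of the optimality conditions in references~\cite{ACprop,JT}.

\begin{lemma}
\label{lem:opt}
The set $\mathcal S$ is compact and contains the support of $\pi$.
Every $y\in\mathcal S$ satisfies
\begin{align}
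y_\ell=s_\ell+a_\ell\Gamma_{\lb}(y_{\lb}),\qquad\Theta\,\Gamma_{\rv}'(y_{\rv})\Gamma_{\rh}'(y_{\rh})\leq1 .
\label{eq:fixed}
\end{align}
\end{lemma}
\begin{proof}
The derivative $\partial U/\partial r_\ell=\lambda_\ell(s_\ell+a_\ell r_{\lb}-Y_\ell(r_\ell))$ is positive near $r_\ell=0$ and negative near $r_\ell=1$.
Hence the maximizers form a nonempty compact subset of $(0,1)^2$.
Equation~\eqref{eq:fixed} states the first- and second-order conditions there.

Take any $y^0\in[0,\infty)^2$ and put $\pi^\zeta:=(1-\zeta)\pi+\zeta\delta_{y^0}$.
Let $\mu_\ell^\zeta$ be its marginals, with quantile paths $q_\ell^\zeta$ and functions $\Gamma_\ell^\zeta$.
By equations~\eqref{eq:Hopf} and~\eqref{eq:inf}, $F(s)\geq J_s(q^\zeta,\Gamma^\zeta\circ q^\zeta)$.
The monotone coupling maximizes the mean of a product of increasing functions, so
\begin{align*}
F(s)\geq\sum_\ell\lambda_\ell\Psi(\mu_\ell^\zeta)
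+\int\Big\{\kappa\Gamma_{\rv}^\zeta(y_{\rv})\Gamma_{\rh}^\zeta(y_{\rh})+\sum_\ell\lambda_\ell(s_\ell-y_\ell)\Gamma_\ell^\zeta(y_\ell)\Big\}d\pi^\zeta(y).
\end{align*}
We have $\Gamma_\ell^\zeta-\Gamma_\ell=O(\zeta)$ uniformly on compact sets (Appendix~\ref{app:unit}).
The part of the integrand that is linear in this difference vanishes $\pi$-almost everywhere, by equation~\eqref{eq:critical}.
We can therefore replace $\Gamma^\zeta$ by $\Gamma$ with an error $O(\zeta^2)$.
Next, Lemma~\ref{lem:time} with $\varphi=0$, base measure $\mu_\ell^\zeta$, and $\nu=\mu_\ell$ gives
\begin{align*}
\Psi(\mu_\ell^\zeta)\geq\Psi(\mu_\ell)+\int\Big(\int_0^y\Gamma_\ell\Big)d(\mu_\ell^\zeta-\mu_\ell)(y)+O(\zeta^2).
\end{align*}
Since $y\Gamma_\ell(y)-\int_0^y\Gamma_\ell=\int_0^{\Gamma_\ell(y)}Y_\ell$, we obtain
\begin{align*}
F(s)\geq F(s)+\zeta\Big\{U(\Gamma(y^0))-\int U\circ\Gamma\,d\pi\Big\}+O(\zeta^2).
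\end{align*}
Thus $\sup U\leq\int U\circ\Gamma\,d\pi$, and $\pi$ is supported in $\mathcal S$.
\end{proof}

By equation~\eqref{eq:fixed}, $\mathcal S$ is totally ordered, and distinct points of it differ in both coordinates.
Its visible coordinates are fixed points of
\begin{align*}
\mathcal T(x):=s_{\rv}+a_{\rv}\Gamma_{\rh}\big(s_{\rh}+a_{\rh}\Gamma_{\rv}(x)\big),
\end{align*}
at which $\mathcal T'\leq1$.
Let $y^*$ be the least element of $\mathcal S$, and put
\begin{align*}
\bar y:=\max_\ell y_\ell^*,\qquad z_\ell:=\frac{s_\ell}{y_\ell^*},\qquad z:=z_{\rv}+z_{\rh},\qquad u:=2\sum_\ell V_\ell y_\ell^* .
\end{align*}
Lemma~\ref{lem:unit}(iii) applies on $[0,y_\ell^*]$.
Hence
\begin{align}
y_\ell^*-s_\ell\geq a_\ell V_{\lb}^2y_{\lb}^*,\qquad\text{and so}\qquad
\Theta V_{\rv}^2V_{\rh}^2\leq(1-z_{\rv})(1-z_{\rh})\leq e^{-z}.
\label{eq:gain}
\end{align}
Equation~\eqref{eq:fixed} also gives the balance relation
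\begin{align}
\lambda_{\rv}(1-z_{\rv})y_{\rv}^*\Gamma_{\rv}(y_{\rv}^*)=\lambda_{\rh}(1-z_{\rh})y_{\rh}^*\Gamma_{\rh}(y_{\rh}^*).
\label{eq:balance}
\end{align}
Finally, Lemma~\ref{lem:unit}(i) implies $\Gamma_\ell(x)\leq1-e^{-x}\leq x/(1+x/2)$.
Every $y\in\mathcal S$ therefore satisfies $y_\ell\leq s_\ell+a_\ell s_{\lb}+\Theta y_\ell/(1+y_\ell/2)$.
Solving this quadratic inequality gives
\begin{align}
y_\ell\leq C\big(\max(\tau,0)+\sqrt{s_{\rv}+s_{\rh}}\big)\qquad\text{when }\tau,s_{\rv},s_{\rh}\leq1,
\label{eq:apriori}
\end{align}
where $C$ depends only on $\alpha$.

\begin{lemma}
\label{lem:response}
Let $e\in\mathbb R^2$.
Let $\phi_\ell$ be Lipschitz and eventually constant, with $\phi_\ell(0)=0$.
Put
\begin{align*}
g(r):=\sum_\ell\lambda_\ell\int_0^{r_\ell}\big(e_\ell-\phi_\ell(Y_\ell(x))\big)dx,\qquad
\Delta(\delta):=\sup(U+\delta g)-\int_0^1(U+\delta g)(p).
\end{align*}
Then, as $\delta\to0$ with either sign,
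\begin{align*}
F(s+\delta e)\leq F(s)+\delta\sum_\ell\lambda_\ell e_\ell(1-V_\ell)+\Delta(\delta)
+\frac{\delta^2}4\sum_\ell\lambda_\ell\int_0^\infty\eta_\ell\phi_\ell'^2\,dy+O(|\delta|^3).
\end{align*}
\end{lemma}
\begin{proof}
Let $(\tilde q,\tilde p)$ be a pair given by the free energy formula at $s+\delta e$.
The values of $\tilde p_\ell$ are bounded away from $1$.
Put $\theta_\ell(y):=y+\delta\phi_\ell(y)$ and $\hat q_\ell:=\theta_\ell\circ Y_\ell\circ\tilde p_\ell$, which is a path for small $\delta$.
By equation~\eqref{eq:inf}, $F(s+\delta e)\leq J_{s+\delta e}(\hat q,\tilde p)$.

Let $A_\ell(r):=\int_0^r\theta_\ell\circ Y_\ell$, so that $A_\ell(\Gamma_\ell(y))=\theta_\ell(y)\Gamma_\ell(y)-G^{\theta_\ell}(y)$.
Lemma~\ref{lem:time}, with $\nu$ the law of $Y_\ell\circ\tilde p_\ell$, reads
\begin{align*}
\Psi(\hat q_\ell)-\int_0^1\hat q_\ell\tilde p_\ell
\leq\Psi(q_\ell)-\int_0^1q_\ell p_\ell+\int_0^1\big\{A_\ell(p_\ell)-A_\ell(\tilde p_\ell)\big\}+\int_0^\infty\eta_\ell\big(\sqrt{\theta_\ell'}-1\big)^2 .
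\end{align*}
We have $(U+\delta g)(r)=\kappa r_{\rv}r_{\rh}+\sum_\ell\lambda_\ell\{(s_\ell+\delta e_\ell)r_\ell-A_\ell(r_\ell)\}$.
Summing over the layers gives
\begin{align*}
J_{s+\delta e}(\hat q,\tilde p)&\leq F(s)+\delta\sum_\ell\lambda_\ell e_\ell\int_0^1p_\ell
+\int_0^1\big\{(U+\delta g)(\tilde p)-(U+\delta g)(p)\big\}\\
&\quad+\sum_\ell\lambda_\ell\int_0^\infty\eta_\ell\big(\sqrt{\theta_\ell'}-1\big)^2 .
\end{align*}
Use $\int_0^1p_\ell=1-V_\ell$, bound $(U+\delta g)(\tilde p)$ by the supremum, and expand the square root.
\end{proof}

The function $g$ is bounded, and $U$ stays a positive distance below its maximum outside any neighborhood of $\Gamma(\mathcal S)$.
For small $\delta$, only the behavior of $g$ near $\Gamma(\mathcal S)$ therefore affects $\Delta(\delta)$.

As a first application, let $e$ be the unit vector of layer $\ell$.
Take $\phi_{\lb}=0$ and $\phi_\ell(y)=\min(y/y',1)$ with $0<y'<y_\ell^*$.
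Then $g$ is constant near $\Gamma(\mathcal S)$, so $\Delta(\delta)=0$ for small $\delta$.
Since $F$ is convex, Lemma~\ref{lem:response} identifies its partial derivative.
Letting $y'\uparrow y_\ell^*$, we obtain
\begin{align}
\frac{\partial F}{\partial s_\ell}=\lambda_\ell(1-V_\ell),\qquad
0\leq F_{\ell\ell}\leq\frac{\lambda_\ell V_\ell}{2y_\ell^*}\leq\frac1{2s_\ell}.
\label{eq:basic}
\end{align}
Here $F_{\ell\ell}$ is first understood as the upper symmetric second derivative, and the bound holds at every $s$.
A continuous function whose upper symmetric second derivative is everywhere nonpositive is concave.
Hence the distributional Hessian of $F$ has a locally bounded diagonal.
It is positive semidefinite, so all its entries are locally bounded.
Thus $\nabla F$ is locally Lipschitz on $(0,\infty)^2$, and $F$ is twice differentiable almost everywhere, with
\begin{align}
|F_{\rv\rh}|\leq\sqrt{F_{\rv\rv}F_{\rh\rh}} .
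\label{eq:CS}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:gain}]
Gaussian integration by parts gives $2\,\partial f_N^{\mathrm G}/\partial s_{\rv}=-N^{-1}\sum_i\E[1-\langle v_i\rangle^2]$, and similarly for the hidden layer.
The function $f_N^{\mathrm G}$ is concave in $\sqrt{s_\ell}$ and has a differentiable limit, so these derivatives converge.
By equation~\eqref{eq:basic}, the limits in the theorem are the $V_\ell$ of this section.
The inequality is equation~\eqref{eq:gain}.
For $\beta\leq\bc$, equation~\eqref{eq:apriori} shows that $V_\ell=1-\int\Gamma_\ell\,d\mu_\ell\to1$ as $s\to0$.
\end{proof}

\subsection{Layer-correlation evaluation in the spin-glass phase}
\label{sec:glass}

From now on, $s=(b^2,c^2)$ with $(b,c)\in\eps Q$ and $\eps$ small.
Constants depend only on $\alpha$ and $Q$.
We write $x\asymp x'$ when $x/x'$ lies between two positive constants.

At $\beta=\bc$, the bound $\lambda_\ell V_\ell/(2y_\ell^*)$ in equation~\eqref{eq:basic} is asymptotically twice the true value.
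It therefore cannot locate the maximum.
We remove this factor by letting the lowest maximizer of $U$ move.
This is possible because that maximizer is isolated whenever the response is large.

\begin{proposition}
\label{prop:ceiling}
For every $\beta\geq\bc$ and almost every $s$ as above,
\begin{align*}
|F_{\rv\rh}|\leq\frac{\bc}{\beta}\,\frac1{\bc^2\sqrt\Omega}+C\eps^{-2/3}.
\end{align*}
\end{proposition}
\begin{proof}
\emph{Step 1: comparison of the layers.}
The measure $\mu_\ell$ is supported in $[0,1+\beta^2]$, so $V_\ell\geq1/(C\beta)$ by Lemma~\ref{lem:unit}(iv).
Equation~\eqref{eq:gain} then gives
\begin{align}
V_{\rv}\asymp V_{\rh}\asymp\frac1\beta,\qquad a_\ell V_{\lb}^2\asymp1,\qquad y_{\rv}^*\asymp y_{\rh}^* .
\label{eq:compare}
\end{align}
By equations~\eqref{eq:basic} and~\eqref{eq:CS},
\begin{align}
|F_{\rv\rh}|\leq C/\bar y .
\label{eq:crude}
\end{align}
It remains to treat the case
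\begin{align}
\bar y\leq k_0\eps^{2/3},
\label{eq:small}
\end{align}
where the constant $k_0\in(0,1]$ is chosen in the next step.

\emph{Step 2: isolation of $y^*$.}
The constants in this step do not depend on $k_0$.
Since $z\geq\eps^2/(C\bar y)$, equation~\eqref{eq:small} gives
\begin{align}
\bar y^2\leq Ck_0^3z,\qquad z\geq\frac{\eps^{4/3}}{Ck_0}.
\label{eq:zlarge}
\end{align}
By Lemma~\ref{lem:unit}(ii) and (iii), $\Lambda_\ell:=\Gamma_\ell'(y_\ell^*)=V_\ell^2(1+O(\bar y^2))$.
For small $k_0$, equation~\eqref{eq:gain} yields $\Theta\Lambda_{\rv}\Lambda_{\rh}\leq e^{-z+C\bar y^2}<1$.
The negative Hessian of $U$ at $r^*:=\Gamma(y^*)$,
\begin{align*}
\bm H:=\begin{pmatrix}\lambda_{\rv}/\Lambda_{\rv}&-\kappa\\-\kappa&\lambda_{\rh}/\Lambda_{\rh}\end{pmatrix},
\end{align*}
is therefore positive definite.

Suppose that $y\in\mathcal S\setminus\{y^*\}$, and let $\rho:=\max_\ell y_\ell$.
Between two fixed points of $\mathcal T$ there is a point where $\mathcal T'=1$.
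If $\rho\leq1$, Lemma~\ref{lem:unit}(ii) and equation~\eqref{eq:gain} give $1\leq e^{-z}(1+C\rho^2)^2$.
Hence $\rho\geq\sqrt z/C$, and this also holds when $\rho>1$ because $z\leq2$.
Equations~\eqref{eq:fixed} and~\eqref{eq:compare} with Lemma~\ref{lem:unit}(ii) give $y_\ell\geq\min(y_{\lb},1)/C$.
Both coordinates of $y$ are thus at least $\sqrt z/C$.
For small $k_0$, we conclude that
\begin{align}
y_\ell\geq3\eps^{2/3}\qquad\text{for every }y\in\mathcal S\setminus\{y^*\}\text{ and both }\ell.
\label{eq:gap}
\end{align}

\emph{Step 3: choice of the time change.}
Let $e$ be a coordinate unit vector.
Define
\begin{align*}
\bm j:=(\lambda_{\rv}e_{\rv},\lambda_{\rh}e_{\rh})^{\mathrm t},\qquad
\bm D:=\operatorname{diag}\big(2\lambda_\ell y_\ell^*/V_\ell\big),\qquad
\bm x:=\bm D(\bm H+\bm D)^{-1}\bm j .
\end{align*}
The matrix $\bm D^{1/2}(\bm H+\bm D)^{-1}\bm D^{1/2}$ has norm at most one, and the two diagonal entries of $\bm D$ are comparable.
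Hence $|\bm x|\leq C$.

Put $d:=\eps^{2/3}$.
On $[0,y_\ell^*]$, let $\phi_\ell$ run linearly from $0$ to $x_\ell/\lambda_\ell$.
On $[y_\ell^*+d,\infty)$, let $\phi_\ell=e_\ell$.
In between, set
\begin{align*}
e_\ell-\phi_\ell(y_\ell^*+d\,t):=(e_\ell-x_\ell/\lambda_\ell)(1-t)(1-\gamma_\ell t),\qquad0\leq t\leq1,
\end{align*}
where $\gamma_\ell$ is determined by
\begin{align}
\int_{y_\ell^*}^{y_\ell^*+d}(1-t)(1-\gamma_\ell t)\,\Gamma_\ell'(y)\,dy=0,\qquad t=(y-y_\ell^*)/d .
\label{eq:overshoot}
\end{align}
Since $\Gamma_\ell'\asymp V_\ell^2$ on $[0,1]$, we have $|\gamma_\ell|\leq C$.
Using $\eta_\ell=V_\ell$ on $[0,y_\ell^*]$ and $\eta_\ell\leq1$ elsewhere, we find
\begin{align*}
\frac12\sum_\ell\lambda_\ell\int_0^\infty\eta_\ell\phi_\ell'^2\,dy\leq\bm x^{\mathrm t}\bm D^{-1}\bm x+\frac Cd .
\end{align*}
By equations~\eqref{eq:gap} and~\eqref{eq:overshoot}, $g$ equals $g(r^*)$ on a neighborhood of all the other maximizers of $U$.
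In particular, $\int_0^1(U+\delta g)(p)=\max U+\delta g(r^*)$.
At the nondegenerate maximizer $r^*$, we have $\nabla g=\bm j-\bm x$, and $\nabla g$ is Lipschitz nearby.
Therefore
\begin{align*}
\Delta(\delta)=\frac{\delta^2}2(\bm j-\bm x)^{\mathrm t}\bm H^{-1}(\bm j-\bm x)+o(\delta^2).
\end{align*}
Since $\bm j-\bm x=\bm H(\bm H+\bm D)^{-1}\bm j$, the two quadratic forms add up to $\bm j^{\mathrm t}(\bm H+\bm D)^{-1}\bm j$.
Lemma~\ref{lem:response} now gives
\begin{align}
F_{\ell\ell}\leq\frac{\lambda_\ell W_\ell}{1-\Theta W_{\rv}W_{\rh}}+C\eps^{-2/3},\qquad
\frac1{W_\ell}:=\frac1{\Lambda_\ell}+\frac{2y_\ell^*}{V_\ell}.
\label{eq:sharp}
\end{align}

\emph{Step 4: evaluation of the bound.}
We have $W_\ell=V_\ell^2\exp(-2V_\ell y_\ell^*+O(\bar y^2))$, and hence $\Theta W_{\rv}W_{\rh}\leq\exp(-u-z+C\bar y^2)$.
This $C$ does not depend on $k_0$, so by equation~\eqref{eq:zlarge} we may assume $C\bar y^2\leq z/2$.
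We use $1/(1-e^{-x})\leq1+1/x$ in equation~\eqref{eq:sharp}.
The errors caused by $\bar y^2$ are bounded, because $V_\ell\bar y\leq Cu$.
Thus $F_{\ell\ell}\leq\lambda_\ell V_\ell^2/(u+z)+C\eps^{-2/3}$.
Equations~\eqref{eq:CS} and~\eqref{eq:compare} then give
\begin{align}
|F_{\rv\rh}|\leq\frac{V_{\rv}V_{\rh}}{\bc^2(u+z)}+C\eps^{-2/3}.
\label{eq:uz}
\end{align}

By equations~\eqref{eq:balance} and~\eqref{eq:zlarge},
$V_{\lb}y_{\lb}^*/(V_\ell y_\ell^*)\geq(1-Cz)\sqrt{\lambda_\ell/\lambda_{\lb}}$.
If $Cz>1/2$, the first term in equation~\eqref{eq:uz} is bounded and we are done.
Otherwise, using $V_\ell\geq V_{\rv}V_{\rh}$,
\begin{align*}
(u+z)^2\geq4uz=8\sum_\ell V_\ell s_\ell\Big(1+\frac{V_{\lb}y_{\lb}^*}{V_\ell y_\ell^*}\Big)\geq(1-Cz)V_{\rv}V_{\rh}\,\Omega .
\end{align*}
It follows that $(1-Cz)/(u+z)\leq(V_{\rv}V_{\rh}\Omega)^{-1/2}$, and so $1/(u+z)\leq(V_{\rv}V_{\rh}\Omega)^{-1/2}+C$.
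Substitute this into equation~\eqref{eq:uz}.
The proposition follows because $\sqrt{V_{\rv}V_{\rh}}\leq\bc/\beta$ by equation~\eqref{eq:gain}.
\end{proof}

\subsection{Layer-correlation evaluation near and below the transition}

The loss in the inequality $(u+z)^2\geq4uz$ is $(u-z)^2$.
We now show that $u-z\approx\tau$ near the transition, which is the reason that the peak lies at $\bc$.

\begin{proposition}
\label{prop:window}
There are constants $k_1,\tau_0>0$ such that, for almost every $s$ as in section~\ref{sec:glass},
\begin{align*}
F_{\rv\rh}&=\frac1{\bc^2\sqrt{\tau^2+\Omega}}+O(1)&&\text{if }\tau\leq k_1\eps^{2/3},\\
|F_{\rv\rh}|&\leq C\eps^{-2/3}&&\text{if }k_1\eps^{2/3}\leq\tau\leq\tau_0 .
\end{align*}
\end{proposition}
\begin{proof}
\emph{Step 1: replica symmetry.}
If $\tau\leq0$, then $\mathcal T'<1$ by Lemma~\ref{lem:unit}(i), and so $\mathcal S=\{y^*\}$.
We claim that this also holds when $0\leq\tau\leq\tau_0$ and equation~\eqref{eq:small} is satisfied.
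The argument excludes a gap through a third derivative, as was done for the SK model in references~\cite{Zhou,Lopatto}.

Suppose that $\mathcal S\neq\{y^*\}$.
By equation~\eqref{eq:gap}, there is a next point $y^+\in\mathcal S$.
For both $\ell$, $\mu_\ell(\cdot)$ equals $\pi_0:=\pi(\{y^*\})$ on $(y_\ell^*,y_\ell^+)$.
By equation~\eqref{eq:apriori}, all of $\mathcal S$ tends to the origin as $\tau_0,\eps\to0$.
On these intervals, $(\Phi_{xx},\Phi_{xxx},\Phi_{xxxx})(y,X_y)$ is therefore bounded and converges in probability to $(1,0,-2)$, uniformly.
Equations~\eqref{eq:Ito} and~\eqref{eq:third} in Appendix~\ref{app:unit} give
\begin{align*}
\Gamma_\ell'=1+o(1),\qquad\Gamma_\ell''=-2\pi_0+o(1),\qquad\Gamma_\ell'''=4+6\pi_0^2+o(1).
\end{align*}
For small $\tau_0$ and $\eps$, it follows that
\begin{align*}
\mathcal T'''=a_{\rv}\big\{\Gamma_{\rh}'''(a_{\rh}\Gamma_{\rv}')^3+3a_{\rh}^2\Gamma_{\rh}''\Gamma_{\rv}'\Gamma_{\rv}''+a_{\rh}\Gamma_{\rh}'\Gamma_{\rv}'''\big\}>0
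\qquad\text{on }(y_{\rv}^*,y_{\rv}^+).
\end{align*}
Thus $\mathcal T'$ is strictly convex there and at most $1$ at both ends, so $\mathcal T'<1$ inside.
This is impossible, since both ends are fixed points.
The claim is proved.

If $\mathcal S=\{y^*\}$, then $V_\ell\geq1-\bar y$, and equation~\eqref{eq:gain} gives $\bar y\geq\tau/C$.
For $0\leq\tau\leq\tau_0$, we thus always have $\bar y\geq\min(k_0\eps^{2/3},\tau/C)$.
With equation~\eqref{eq:crude}, this proves the second assertion for any fixed $k_1>0$.
We choose $k_1$ so small that equation~\eqref{eq:apriori} implies equation~\eqref{eq:small} whenever $\tau\leq k_1\eps^{2/3}$.
Then $\mathcal S=\{y^*\}$ throughout the range of the first assertion.

\emph{Step 2: the profile.}
In this range $\mu_\ell=\delta_{y_\ell^*}$.
Let $\vartheta(y):=\E\tanh^2B_y=y-2y^2+O(y^3)$.
The numbers $r_\ell:=\vartheta(y_\ell^*)$ satisfy
\begin{align*}
r_\ell=\frac1{\lambda_\ell}\frac{\partial F}{\partial s_\ell},\qquad r_\ell=\vartheta(s_\ell+a_\ell r_{\lb}).
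\end{align*}
Differentiating at an interior point where $F$ is twice differentiable gives
\begin{align}
\big(1-\Theta\vartheta_{\rv}'\vartheta_{\rh}'\big)F_{\rv\rh}=\kappa\,\vartheta_{\rv}'\vartheta_{\rh}',\qquad
\vartheta_\ell':=\vartheta'(y_\ell^*)=1-4y_\ell^*+O(y_\ell^{*2}).
\label{eq:RS}
\end{align}
If $\tau\leq-k$ for a fixed small $k>0$, both $F_{\rv\rh}$ and $(\tau^2+\Omega)^{-1/2}$ are bounded, and the assertion holds.
Assume that $|\tau|\leq k$.
Since $V_\ell=1+O(y_\ell^*)$, multiplying the two fixed-point equations gives
\begin{align*}
(1-z_{\rv})(1-z_{\rh})=(1+\tau)\big(1-u+O(u^2)\big).
\end{align*}
Hence $\omega:=u+z$ is small when $k$ and $\eps$ are small, and $\tau=u-z+O(\omega^2)$.
Consequently,
\begin{align*}
1-\Theta\vartheta_{\rv}'\vartheta_{\rh}'=2u-\tau+O(\omega^2)=\omega+O(\omega^2).
\end{align*}
Equation~\eqref{eq:balance} gives $y_{\lb}^*/y_\ell^*=\sqrt{\lambda_\ell/\lambda_{\lb}}\,(1+O(\omega))$, so $4uz=\Omega(1+O(\omega))$.
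Therefore
\begin{align*}
\omega^2=(u-z)^2+4uz=\tau^2+\Omega+O(\omega^3).
\end{align*}
As $\kappa=\bc^{-2}\sqrt{1+\tau}$, equation~\eqref{eq:RS} yields
$F_{\rv\rh}=\bc^{-2}\omega^{-1}+O(1)=\bc^{-2}(\tau^2+\Omega)^{-1/2}+O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:gauge} at the four corners of $\eps Q$.
Since $\nabla F$ is locally Lipschitz, the mixed difference of $F$ is the integral of $F_{\rv\rh}$.
Hence
\begin{align*}
\bar\chi(\beta,\eps)=-\frac1{\eps^2|Q|}\int_{\eps Q}2bc\,F_{\rv\rh}(b^2,c^2)\,db\,dc+O(\eps^2),
\end{align*}
uniformly in $\beta$.
Statements (a) and (b) follow from Proposition~\ref{prop:window}, and (c) follows from Proposition~\ref{prop:ceiling}.

By (a), $|\bar\chi(\bc,\eps)|\geq\eps K(0)-C\eps^2$.
By (b) and (c), $|\bar\chi(\beta,\eps)|$ is smaller than this whenever $\tau\geq k_1\eps^{2/3}$, provided that $\eps$ is small.
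By continuity, the maximum is attained, and it lies in the range of (a).
Since $K(0)-K(x)\geq\min(x^2,1)/C$, every maximizer satisfies $\min(\tau^2/\eps^2,1)\leq C\eps$.
Thus $|\tau|\leq C\eps^{3/2}$.
\end{proof}

\section{Sparse Hidden Layer}
\label{sec:sparse}

Hidden units with values in $\mathcal B$ are often given a negative bias to make their activity sparse~\cite{Hinton2012}.
Reference~\cite{YMT} tabulates $\bmax$ numerically in this case.
We determine its leading behavior for a large negative bias.

Fix $\delta\in(0,1/2]$.
For $\eps\in(0,1]$ and $t>0$, let $\bar\chi(\beta,\eps,t)$ be the LC averaged over $b\in[0,\eps]$ and $c\in[-t,-(1-\delta)t]$.
Put
\begin{align*}
x:=\frac{\beta^2}{(1+\alpha)t},\qquad
K_\delta(x):=\min\Big(\frac1x,\frac12\Big)-\min\Big(\frac{1-\delta}x,\frac12\Big).
\end{align*}
The function $K_\delta$ vanishes for $x\leq2(1-\delta)$, increases up to $x=2$, and equals $\delta/x$ for $x\geq2$.

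\begin{theorem}
\label{thm:sparse}
Let $\mathcal X_{\rh}=\mathcal B$.
With $C$ depending only on $\alpha$,
\begin{align*}
\limsup_{t\to\infty}\,\sup_{\beta>0}\Big|\frac{(1+\alpha)\delta t}{\eps}\,\bar\chi(\beta,\eps,t)+K_\delta(x)\Big|\leq C\eps^2 .
\end{align*}
Consequently, the maximizers of $|\bar\chi(\cdot,\eps,t)|$ over all $\beta$ satisfy
\begin{align*}
\lim_{\eps\to0}\,\limsup_{t\to\infty}\Big|\frac{\bmax^2}{2(1+\alpha)t}-1\Big|=0 .
\end{align*}
\end{theorem}
\begin{proof}
Let $\Pi(s):=n^{-1}\E\ln Z$ for Gaussian visible biases of variance $s\leq1$ and hidden bias $c=-\gamma t$, where $\gamma\in[1/2,1]$.
By Lemma~\ref{lem:gauge}, it suffices to prove
\begin{align}
\Pi(s)-\Pi(0)=s\min(\gamma/x,1/2)+O(s^2)+o(1)
\label{eq:sparse}
\end{align}
and to apply this with $s=\eps^2$ and $\gamma\in\{1-\delta,1\}$.
Here $s$ is fixed, and $o(1)$ denotes a term whose upper limit in absolute value as $N\to\infty$ tends to zero as $t\to\infty$, uniformly in $x$.

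Let $\Pi_k(s)$ be the same quantity with the hidden layer restricted to exactly $k$ active units.
There are only $m+1$ values of $k$, so Gaussian concentration gives $\Pi-\max_k\Pi_k\to0$ as $N\to\infty$.
Put $\rho:=k/n$ and $y:=\sigma^2k$, so that $y=tx\rho$ in the limit.
Define
\begin{align*}
L(y):=\E\ln2\cosh B_y,\qquad S:=\frac1n\ln\binom mk\leq C\sqrt\rho .
\end{align*}
For a fixed $\bm h$, the logarithm of the sum over $\bm v$ is $ck+\sum_i\ln2\cosh(b_i+\sum_jw_{i,j}h_j)$, where $b_i$ are the visible biases.
This is $\sqrt{ny}$-Lipschitz in the standardized weights, and its mean given the biases does not depend on $\bm h$.
We keep one $\bm h$ for a lower bound and use the sub-Gaussian maximal inequality for an upper bound.
This gives
\begin{align}
0\leq\Pi_k(s)-\big\{L(y+s)-\gamma t\rho\big\}\leq S+\sqrt{2yS}.
\label{eq:slice}
\end{align}

First let $x\leq x_0$ for a fixed $x_0$.
The right side of equation~\eqref{eq:slice} is at most $C(x_0)t^{-1/4}(1+t\rho)$.
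Since $L(y)\leq\ln2+\sqrt y$, only bounded values of $t\rho$ can be maximizing.
Hence
\begin{align*}
\Pi(s)=\max_{y\geq0}\big\{L(y+s)-\gamma y/x\big\}+o(1)
\end{align*}
in this range.
The derivative $L'(y)=\frac12\E\sech^2B_y$ decreases to zero, and $L'(y)=\frac12+O(y)$.
The maximum above therefore has $s$-derivative $\min(\gamma/x,L'(s))$.
This proves equation~\eqref{eq:sparse} for $x\leq x_0$.

It remains to show that $\Pi(s)-\Pi(0)$ is uniformly small for large $x$.
It is nonnegative by Jensen's inequality.
Given $y_0>0$, choose $x_0\geq y_0$ with $L(2y_0+s)-2y_0/x_0>L(y_0+s)$.
For $x\geq x_0$ and large $t$, equation~\eqref{eq:slice} shows that the $k$ maximizing $\Pi_k(s)$ has $y\geq y_0$.

For this $k$, we compare the visible biases with additional independent weights of variance $2s/k$.
Take two configurations and let $R:=\bm v\cdot\bm v'/n$.
The variance of their energy difference is $2sn(1-R)$ for the biases.
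For the additional weights it is $4sn(1-R\,\bm h\cdot\bm h'/k)\geq2sn(1-R)$.
The Sudakov--Fernique comparison for logarithms of sums of exponentials~\cite{Chatterjee} thus bounds $\Pi_k(s)$ by the value at zero visible bias and weight variance $\sigma^2+2s/k$.
This raises the standard deviation by at most $s/(k\sigma)$.
For standard Gaussian weights, the expected maximum of the interaction energy is at most $\sqrt{2nkN\ln2}$.
Therefore
\begin{align*}
\Pi_k(s)-\Pi_k(0)\leq\frac{s}{k\sigma}\,\frac{\sqrt{2nkN\ln2}}n\leq\frac{Cs}{\sqrt{y_0}} .
\end{align*}
The same bound holds for $\Pi(s)-\Pi(0)$ as $N\to\infty$, and $s\gamma/x\leq s/y_0$.
Since $y_0$ is arbitrary, equation~\eqref{eq:sparse} holds uniformly in $x$.
The last assertion follows from the shape of $K_\delta$.
\end{proof}

In terms of the weights, the maximizer is $\sigma^2\sim2|c|/n$.
It depends on the architecture only through the fan-in of a hidden unit.
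The formula is asymptotic: for $\alpha=1$ and $c=-6$ it gives $\beta\approx4.90$, whereas the numerical value in reference~\cite{YMT} is $4.058$.

\section{Summary and Future Studies}
\label{sec:summary}

We located the maximum of the bias-averaged LC of large Gaussian RBMs without the RS assumption.
For $\{-1,1\}$-valued units and biases tending to zero, it lies at the spin-glass transition, $\sigma^2=1/\sqrt{nm}$.
This is also the smallest variance at which the round-trip gain of the Xavier argument reaches one in the limit of zero bias.
For $\{0,1\}$-valued hidden units with a large negative bias $c$ and a small visible bias, the maximum lies at $\sigma^2\sim2|c|/n$.

Three questions remain.
First, for $\tau>\tau_0$, Theorem~\ref{thm:main} keeps the LC below the peak by a fixed factor but does not determine its order.
The singularity of order $10/3$ in the field predicted for the SK free energy~\cite{PR} suggests the order $\eps^{4/3}$.

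Second, we have not treated Gaussian visible units, or $\{0,1\}$-valued hidden units with a moderate bias.
The recent free energy formula for the Hopfield model~\cite{Hopfield} may allow Lemma~\ref{lem:response} to be extended to the former case.

Third, our results concern the initial distribution.
The hypothesis of reference~\cite{YMT} that a large LC speeds up learning is supported by the experiments there, and is not proved here.

\appendix
\section{Estimates for a Single Unit}
\label{app:unit}

We use standard facts about the Parisi equation~\cite{ACprop,JT}, which are collected in reference~\cite[Section 2]{Lopatto}.
The solution $\Phi$ is even in $x$, and $\Phi_{xx}>0$.
On a bounded time interval, its spatial derivatives are bounded and continuous, and they converge uniformly when $\mu$ converges weakly.
They are in fact Lipschitz with respect to $\int|\mu(y)-\tilde\mu(y)|\,dy$~\cite[Lemma 3.1]{CIM25}.
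By Gronwall's inequality for $X$, the same is true of $\Gamma$.

By It\^o's formula, $M_y:=\Phi_x(y,X_y)$ is a martingale with $dM_y=\Phi_{xx}\,dB_y$, and
\begin{align}
\Gamma'=\E\,\Phi_{xx}^2,\qquad\eta'=-\mu\Gamma',\qquad\Gamma''=\E\big[\Phi_{xxx}^2-2\mu\Phi_{xx}^3\big].
\label{eq:Ito}
\end{align}
The derivatives of $\Phi$ are evaluated at $(y,X_y)$, and the last two identities hold in integrated form.
The drifts of $\Phi_{xx}$ and $\Phi_{xxx}$ along $X$ are $-\mu\Phi_{xx}^2$ and $-3\mu\Phi_{xx}\Phi_{xxx}$.
On an interval where $\mu(\cdot)$ is constant, this gives
\begin{align}
\Gamma'''=\E\big[\Phi_{xxxx}^2-12\mu\Phi_{xx}\Phi_{xxx}^2+6\mu^2\Phi_{xx}^4\big].
\label{eq:third}
\end{align}

For finitely supported $\mu$, the Ruelle cascade representation~\cite[Chapter 2]{Panchenko} writes $\Phi(y,x)$ as a constant plus $\E\ln\sum_a\nu_a\cosh(x+\zeta_a)$, with random $\nu_a$ and $\zeta_a$ not depending on $x$.
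The sum has the form $A\cosh(x+\zeta)$, so $\Phi_x(y,x)=\E\tanh(x+\zeta)$.
Hence
\begin{align}
\Phi_{xx}\leq1-\Phi_x^2,\qquad|\Phi_{xxx}|\leq2\Phi_{xx},\qquad|\Phi_{xxxx}|\leq4\Phi_{xx}.
\label{eq:ratio}
\end{align}
These inequalities extend to every $\mu$ by continuity.

\begin{proof}[Proof of Lemma~\ref{lem:unit}]
(i) The inequalities follow from equations~\eqref{eq:Ito} and~\eqref{eq:ratio}.
Let $\mu$ be supported in $[0,T]$.
After time $T$, the drift of $X$ is $\tanh X$.
Its transition density is then the Brownian one multiplied by $e^{-(y-T)/2}\cosh X_y/\cosh X_T$.
Thus $1-\Gamma(y)\leq e^{-(y-T)/2}\to0$.
Also $\eta(T)=1-\Gamma(T)$.
Integrating $\eta'=-\mu\Gamma'$ by parts gives
\begin{align}
1-\eta(y)-\mu(y)\Gamma(y)=\int_{(y,\infty)}\Gamma\,d\mu .
\label{eq:eta}
\end{align}
The case $y=0$ is the formula for $V$.

(ii) We have $-\eta\leq\eta'\leq0$, so $Ve^{-y}\leq\eta(y)\leq V$.
The lower bound follows from $\Gamma'\geq\eta^2$.
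By equation~\eqref{eq:ratio}, $\Phi_{xx}(y,x)/\Phi_{xx}(y,0)$ lies between $e^{-2|x|}$ and $e^{2|x|}$.
Since $|X_y|\leq|B_y|+y$, we get $\Phi_{xx}(y,0)\leq C\eta(y)\leq CV$ for $y\leq1$.
As $\Phi_{xxx}(y,0)=0$, the last inequality of equation~\eqref{eq:ratio} gives $|\Phi_{xxx}(y,x)|\leq CV|x|e^{2|x|}$.
Hence $\Gamma''(y)\leq CV^2y$.
Integrating from $\Gamma'(0)=V^2$ gives the upper bound.

(iii) Here $\eta'=0$ on $[0,y)$, and $\Gamma'\geq\eta^2$.

(iv) For $x\geq0$, we have $(\partial_y+\frac12\partial_x^2)\Phi_x=-\mu\Phi_x\Phi_{xx}\leq0$ and $\Phi_x(y,0)=0$.
Thus $\Phi_x(y,x+B_y)$, stopped when $x+B_y$ reaches zero, is a supermartingale.
By the reflection principle, $\Phi_x(0,x)\geq\E\tanh(x+B_T)$.
Dividing by $x$ and letting $x\downarrow0$ gives $V\geq\E\sech^2B_T\geq C^{-1}(1+T)^{-1/2}$.
\end{proof}

\section{Derivation of the Time-Change Inequality}
\label{app:time}

\begin{proof}[Proof of Lemma~\ref{lem:time}]
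Let $\tilde\nu$ be a probability measure on $[0,\tilde T]$.
Let $\tilde B$ be a Brownian motion, and let $\tilde M$ be progressively measurable with $|\tilde M|\leq1$.
The control representation of reference~\cite{ACunique} states that
\begin{align*}
\tilde T-\Psi(\tilde\nu)\geq\E\Big[2\ln\cosh\Big(\tilde B_{\tilde T}+\int_0^{\tilde T}\tilde\nu(y)\tilde M_y\,dy\Big)-\int_0^{\tilde T}\tilde\nu(y)\tilde M_y^2\,dy\Big],
\end{align*}
with equality for the martingale $M$ associated with $\tilde\nu$.
Let $I$ be the convex conjugate of $\ln\cosh$.
As in reference~\cite{Uninvert}, we take $\tilde M$ to be a martingale and use $\ln\cosh x\geq\tilde M_{\tilde T}x-I(\tilde M_{\tilde T})$.
This gives
\begin{align*}
\tilde T-\Psi(\tilde\nu)\geq2\E\big[\tilde M_{\tilde T}\tilde B_{\tilde T}-I(\tilde M_{\tilde T})\big]+\int_0^{\tilde T}\tilde\nu(y)\,\E\tilde M_y^2\,dy .
\end{align*}
Equality still holds for the associated martingale, whose terminal value is $\tanh X_{\tilde T}$.

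Choose $T$ beyond the supports of $\mu$, $\nu$, and $\varphi'$.
Let $M$ be the martingale associated with $\mu$, and set
\begin{align*}
\tilde\nu:=\theta_\#\nu,\qquad\tilde T:=\theta(T),\qquad
\tilde M_{\theta(y)}:=M_y,\qquad\tilde B_{\theta(y)}:=\int_0^y\sqrt{\theta'}\,dB .
\end{align*}
Then $\tilde B$ is a Brownian motion, and $\E[\tilde M_{\tilde T}\tilde B_{\tilde T}]=\int_0^T\eta\sqrt{\theta'}\,dy$.
Therefore
\begin{align*}
\Psi(\theta_\#\nu)\leq2\E I(M_T)+\int_0^T\big(\theta'-2\eta\sqrt{\theta'}-\nu\Gamma\theta'\big)dy,
\end{align*}
with equality when $\varphi=0$ and $\nu=\mu$.
Subtract that equality and use $2(\sqrt{\theta'}-1)=\varphi'-(\sqrt{\theta'}-1)^2$.
We obtain
\begin{align*}
\Psi(\theta_\#\nu)-\Psi(\mu)\leq\int_0^T\Big\{\varphi'(1-\eta-\mu\Gamma)+(\mu-\nu)\Gamma\theta'+\eta\big(\sqrt{\theta'}-1\big)^2\Big\}dy .
\end{align*}
By equation~\eqref{eq:eta} and Fubini's theorem, the first two terms integrate to $\int\varphi\Gamma\,d\mu$ and $\int G^\theta\,d(\nu-\mu)$.
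\end{proof}

\end{document}
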